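# Nested time scales for distributed convex optimization with randomly placed costs

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider $N$ agents that minimize a sum of smooth, strongly convex private costs with condition number $\kappa$, over a fixed, known, synchronous network of diameter $\Delta$. The standard guarantee is of order $\Delta\sqrt\kappa$ communication rounds. We show that this product can be avoided when the costs are placed on the agents at random, for instance when they are i.i.d. No similarity among the costs is assumed. With a shared random seed, a Newton-like scheme with nested time scales needs, with high probability, about $\Delta(1+\sqrt{\kappa/N})+\Gamma\sqrt\kappa$ rounds per digit of accuracy. Here $\Gamma\in[1,\sqrt\Delta]$ measures the volume growth of the graph, and we omit logarithms and an arbitrarily small power of $\min\{N,\kappa\}$. On grids of dimension at least two the bound is $\Delta+\sqrt\kappa$. Conversely, when the number of variables is large, every algorithm with oracle access to the costs needs $\Delta+\Gamma\sqrt\kappa$ rounds, up to logarithms, even with unlimited messages. Up to the omitted factors, the bounds match on every graph if $\kappa\le N$, and for every $\kappa$ on grids and vertex-transitive graphs.**

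***Index Terms*— distributed optimization, convex optimization, Newton-Raphson methods, time-scale separation, communication complexity**

## I. Introduction

Newton-Raphson consensus [1] runs on two time scales. A fast process averages slopes and curvatures over the network, and a slow process moves the estimates. When optimization waits for averaging in this way, the running time is a network factor multiplied by an optimization factor.

The instances that make such a product unavoidable put complementary pieces of the problem at opposite ends of the network. The costs in the experiments of [1] are instead drawn independently from one distribution, as is usual in the estimation and learning problems that motivate that paper. We ask how long optimization has to wait for the network in this case.

### A. Previous work

Earlier results fall into three groups: those for arbitrary costs, those for similar costs, and those for randomly distributed data.

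For arbitrary costs, Newton-Raphson consensus has been extended to several variables [2] and to lossy networks [3]. Accelerated gradient descent on a spanning tree takes $O(\Delta\sqrt\kappa\log(1/\varepsilon))$ rounds. Scaman et al. [4], building on [5], proved that this is optimal for first-order black-box procedures when the costs are placed adversarially. Recent lower bounds [6] also choose the placement, and recent second-order methods [7] also pay a network factor at every iteration.

If all local Hessians are within $\delta$ of their mean, $\delta$ can replace the smoothness constant [5], [8], [9]. The network factor still multiplies the result. Moreover, random placement does not make $\delta$ small.

The closest work is that of Lee, Lin, Ma and Yang [10]. They obtain about $1+\sqrt{\kappa/n}$ rounds when each machine stores $n$ random samples and a global average takes one round; see [11] for least squares. With one cost per agent on a graph, this gives $\Delta\sqrt\kappa$ again. For stochastic gradients of a common objective, averaging over neighborhoods is known to help [12], [13]. Those results use a fresh sample at each step and do not concern linear convergence to the minimizer of a fixed heterogeneous sum.

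### B. Contribution

We replace the two time scales by a hierarchy of them, attached to nested balls of the graph. Under random placement, the factor that multiplies $\sqrt\kappa$ is then governed by volume growth (Proposition 3). It is bounded on grids of dimension at least two, and it is $O(\sqrt\Delta)$ on every graph. A lower bound, valid on every graph and for methods that exchange Hessians, shows that the same quantity is unavoidable (Proposition 5). The bounds differ by logarithms, an arbitrarily small power, and one term that matters only if both $\kappa>N$ and $\Delta>\Gamma\sqrt N$.

Several tools are borrowed:

- The basic step is that of DANE [14], analyzed through stability [15], [16].
- Acceleration uses proximal steps [17], [18], and the recursion resembles recursive preconditioning [19].
- Random rounding to permit the reuse of randomness is due to Saks and Zhou [20]; see [21] for sample reuse in optimization.
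- The lower bound uses randomly rotated chains with flat links [22] and a cutoff as in [23].

To our knowledge, the two bounds, the recursion over one fixed placement, and the chain with links at all spatial scales are new. The proofs of the two propositions are in the Appendix.

## II. Problem formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $N\ge2$ agents and diameter $\Delta$. Agent $i$ holds $f_i:\mathbb R^d\to\mathbb R$, and

$$\bar f:=\frac1N\sum_i f_i,\qquad x^*:=\arg\min\bar f. \tag{1}$$

**Assumption 1.** Each cost has a 1-Lipschitz gradient and is $\mu$-strongly convex, where $\mu=1/\kappa$.

**Assumption 2.** An arbitrary list of $N$ costs is assigned to the agents by a uniformly random bijection. The assignment is made once and never changes.

Upper bounds under Assumption 2 also hold for i.i.d. costs, because a random permutation does not change their joint law.

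Agents communicate with their neighbors in synchronous rounds and compute with exact real numbers. They know $\mathcal G$, $\kappa$ and $d$, and share a random seed independent of the costs. They *reach accuracy $\varepsilon$* when every agent outputs a point within $\varepsilon\|x^*\|$ of $x^*$.

Let $V_v(r)$ be the number of agents within distance $r$ of $v$. Define

$$\Gamma:=\min_{v\in\mathcal V}\ \max\left\{\frac{r+1}{\sqrt{V_v(r)}}\ :\ r=0,1,\dots,\quad V_v(r)\le \frac N2\right\}. \tag{2}$$

Taking $r=0$ gives $\Gamma\ge1$. Every admissible $r$ satisfies $r+1\le\min\{V_v(r),\Delta\}$, so $\Gamma\le\sqrt\Delta$.

## III. Nested Newton-Raphson averaging

For quadratic costs, $x^*=y-\bar H^{-1}\nabla\bar f(y)$ at every $y$, where $\bar H$ is the average Hessian. The two averages in this formula play different roles. An error in the gradient moves the limit of the iteration, whereas a moderate relative error in the Hessian only changes its speed. Curvature can therefore be borrowed from a small ball of agents.

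It turns out that $m$ random costs supply enough curvature once a proximal term of weight about $1/m$ is added. About $\sqrt{\kappa/m}$ accelerated proximal steps then solve the problem. The ball can treat its own subproblems in the same way, using a smaller ball. A ball of radius $r$ is thus consulted about $\sqrt{\kappa/V_v(r)}$ times, at a price of $2r$ rounds each time. This explains (2).

**Levels.** Choose a *root* attaining the minimum in (2), and order the agents by breadth-first search from it. Fix an integer $k\ge1$ and put

$$M=\lfloor\min\{\kappa,N/2\}\rfloor,\qquad n_j=\lceil M^{j/k}\rceil\quad(0\le j\le k),\qquad n_{k+1}=N.$$

Let $S_j$ consist of the first $n_j$ agents, and let $r_j$ be their largest distance from the root. If $r_j\ge1$, the ball of radius $r_j-1$ has fewer than $n_j$ agents. Hence

$$r_j\le\Gamma\sqrt{n_j}\quad(j\le k),\qquad r_{k+1}\le\Delta. \tag{3}$$

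A *task at level $j$* consists of a starting point $y$ and a function

$$F(x)=\frac1{n_j}\sum_{i\in S_j}h_i(x)+\frac\lambda2\|x\|^2+\text{an affine function}. \tag{4}$$

Agent $i$ holds $h_i$, which is convex with $A$-Lipschitz gradient. The root holds the remaining terms. We write $x_F$ for the minimizer and $K=1+A/\lambda$. The root obtains $\nabla F$ at any point by a *sweep*, that is, a broadcast followed by a summation along the search tree. A sweep takes $2r_j$ rounds.

**The Newton-like step.** Let $P$ have the form (4), with $\nu$ in place of $\lambda$. Given marks $\xi_i\in\{0,1\}$ and a number $s\ge1$, define

$$\widehat P(x)=P(y)+\langle\nabla P(y),x-y\rangle+\frac\nu2\|x-y\|^2+\frac1s\sum_i\xi_iD_i(x), \tag{5}$$

where $D_i(x)=h_i(x)-h_i(y)-\langle\nabla h_i(y),x-y\rangle$. For quadratic costs, minimizing $\widehat P$ is a Newton-Raphson step with the exact gradient and a sampled Hessian.

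Marks for $J$ consecutive steps are drawn together. Draw $n_j$ strings in $\{0,1\}^J$, with all bits independent and equal to 1 with probability $s/n_j$. Give them to the agents of $S_j$ by a bijection chosen uniformly among those that send every nonzero string into $S_{j-1}$. If there is no such bijection, an *overflow* occurs. In that case use any bijection and ignore the marks outside $S_{j-1}$.

**Rounding.** The same few agents supply curvature throughout the run. Once the iterates depend on their costs, those costs are no longer an independent sample. Rounding removes this dependence.

For a task $(F,y)$ and a tolerance $\zeta\in(0,1)$, put $\varrho=\zeta\|\nabla F(y)\|/(\sqrt d\,(A+\lambda))$. Draw a fresh uniform *offset* $u\in[0,1)$. The map $\mathrm{rd}=\mathrm{rd}_{F,y,\zeta}$ replaces each coordinate $t$ by $\varrho(\lfloor t/\varrho+u\rfloor-u)$. Then

$$\|\mathrm{rd}(x)-x\|\le\frac{\zeta\|\nabla F(y)\|}{A+\lambda}\le\zeta\|y-x_F\|. \tag{6}$$

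Two points are rounded differently with probability at most their $\ell_1$ distance divided by $\varrho$. Also, $\|\nabla F(y)\|\ge\lambda\|y-x_F\|$. Thus, for random $x$ independent of $u$,

$$\mathbb E\|x-x_F\|\le\delta\|y-x_F\|\quad\Longrightarrow\quad\mathbb P\big(\mathrm{rd}(x)\ne\mathrm{rd}(x_F)\big)\le dK\delta/\zeta. \tag{7}$$

If $\varrho=0$, then $y=x_F$ and we set $\mathrm{rd}\equiv y$. In that case (7) holds, and so does (6) at $x=x_F$, which is all we use.

---

**Algorithm 1** $\ \mathrm{Solve}_j(F,y,\zeta,\beta)$

*(parameters)*

1: $m=n_{j-1}$, $\ J=\lceil30\log_2(2dK/(\zeta\beta))\rceil$, $\ s=\max\{1,m/(6J)\}$

2: $\sigma=20A/s$, $\ \nu=\lambda+\sigma$, $\ \alpha=\sqrt{\lambda/\nu}$, $\ Q=\lceil4J/\alpha\rceil$

*(initialization)*

3: $x=v=y$

*(main algorithm)*

4: **repeat** $Q$ times

5: $\quad z=(x+\alpha v)/(1+\alpha)$, $\ P=F+\frac\sigma2\|\cdot-z\|^2$, $\ y_0=z$

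6: $\quad$ **if** $m\ge6J$, draw marks for $J$ steps

7: $\quad$ **for** $t=1,\dots,J$ **do**

8: $\qquad$ compute $\nabla P(y_{t-1})$ by a sweep

9: $\qquad$ **if** $m<6J$, $\ y_t=y_{t-1}-\nabla P(y_{t-1})/\nu$

10: $\qquad$ **else** $\ y_t=\mathrm{Solve}_{j-1}\big(\widehat P_t,\ y_{t-1},\ 1/6,\ \beta/(2QJ)\big)$

11: $\quad g=z-\mathrm{rd}_{P,z,\alpha^2/6}(y_J)$

12: $\quad x=z-g$, $\ v=(1-\alpha)v+\alpha z-g/\alpha$

13: **return** $\mathrm{rd}_{F,y,\zeta}(x)$

---

In line 10, $\widehat P_t$ is (5) at $y_{t-1}$ with the $t$-th bits as marks. It is a task at level $j-1$, with local functions $6J\xi_iD_i$ and with constants $6JA$ and $\nu$. The recursion ends at level 1 at the latest, since $n_0=1$.

To solve (1), take $h_i=f_i-\frac\mu2\|\cdot\|^2$, $A=1$, $\lambda=\mu$ and $E_\varepsilon=\lceil\log_2(1/\varepsilon)\rceil$. Starting from $y=0$, repeat

$$y\leftarrow\mathrm{Solve}_{k+1}(\bar f,\ y,\ 1/2,\ \beta/E_\varepsilon)$$

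$E_\varepsilon$ times, and broadcast the result.

**Proposition 3.** Let Assumptions 1 and 2 hold. Let $k\ge1$, $\varepsilon,\beta\in(0,1/2]$ and $\Lambda=\ln(2dN\kappa E_\varepsilon/\beta)$. With probability at least $1-\beta$, the procedure reaches accuracy $\varepsilon$. Its number of rounds is at most

$$C_k\left[\Lambda^{5/2}\,\Delta\left(1+\sqrt{\kappa/N}\right)+\Lambda^{5(k+1)/2}\,M^{1/(2k)}\,\Gamma\sqrt\kappa\right]E_\varepsilon, \tag{8}$$

where $C_k$ depends only on $k$. In each round, an agent evaluates at most one gradient and an edge carries at most one vector of $\mathbb R^d$.

## IV. Examples

The table gives rounds per digit of accuracy, omitting constants, logarithms and the factor $M^{1/(2k)}$.

| Graph | $\Gamma$ | Accelerated gradient on a tree | Proposition 3 |
|---|---|---|---|
| Ring, as in [1] | $\sqrt N$ | $N\sqrt\kappa$ | $N+\sqrt{N\kappa}$ |
| $a\times b$ torus, $a\ge b$ | $\sqrt{a/b}$ | $a\sqrt\kappa$ | $a+\sqrt{a\kappa/b}$ |
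| Grid with equal sides, fixed dimension $D\ge2$ | $1$ | $N^{1/D}\sqrt\kappa$ | $N^{1/D}+\sqrt\kappa$ |
| Any graph | $\le\sqrt\Delta$ | $\Delta\sqrt\kappa$ | $\le\Delta+\sqrt{\Delta\kappa}$ |

On the torus, $V_v(r)$ has order $(r+1)\min\{r+1,b\}$ for $r\le a/2$. On the grid, a ball around a corner either covers the graph or contains a cube of side $\lfloor r/D\rfloor+1$, so $\Gamma\le D$. For example, a square grid with $\kappa=N$ needs about $\sqrt N$ rounds instead of $N$.

The result also applies to unbounded networks. In $T$ rounds, an agent of $\mathbb Z^D$ can hear from at most $(2T+1)^D$ agents. After a transient, it can compute the centralized M-estimator of a sample of that size, up to logarithms.

**Corollary 4.** Let the agents of $\mathbb Z^D$, $D\ge2$, hold i.i.d. costs satisfying Assumption 1. Fix $\eta>0$, let $\varepsilon,\beta\in(0,1/2]$, and put $\Lambda_T=\ln(2dT\kappa/(\varepsilon\beta))$. There is $C=C(D,\eta)$ with the following property. If $T\ge C\Lambda_T^C\kappa^{1/2+\eta}$, each agent lies in a cube of side at least $T/(C\Lambda_T^C)$ whose agents, with probability at least $1-\beta$, minimize the sum of their costs to accuracy $\varepsilon$ within $T$ rounds.

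*Proof.* Tile the lattice with cubes of side $a=\lfloor2T/(C\Lambda_T^C)\rfloor\ge2$. Apply Proposition 3 in each cube with $k\ge1/(2\eta)$. Since $\Gamma\le D$, $\Delta\le Da$ and $\Delta/\sqrt N\le D$, the bound (8) is at most $C'\Lambda_T^{C'}(a+\kappa^{1/2+\eta})$ for some $C'=C'(D,\eta)$. This is at most $T$ when $C$ is large. ∎

## V. Comparison with arbitrary distributed algorithms

Consider any randomized algorithm of the following kind. Initially and after each round, each agent may query its own cost at up to $q$ adaptively chosen points. A query returns the value and all derivatives at that point. Messages and all other computations are unrestricted. This class contains Algorithm 1, Newton-Raphson consensus and subgradient methods. It also contains ADMM when the local subproblems are solved with at most $q$ queries.

**Proposition 5.** There are absolute constants $c,C>0$ such that the following holds for every connected graph, every $\kappa,q\ge1$ and every $d\ge C\kappa^{3/2}\ln(2N\kappa q)$. Suppose that an algorithm of this class reaches accuracy $1/3$ in $T$ rounds, with probability at least $2/3$, for every list of $C^\infty$ costs under Assumptions 1 and 2. Then

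$$T\ \ge\ \max\left\{\Delta,\ \frac{c\,\Gamma\sqrt\kappa}{\ln^2(2N\kappa)}\right\}. \tag{9}$$

The only term of (8) without a counterpart in (9) is $\Delta\sqrt{\kappa/N}$. It is absorbed by the other terms if $\kappa\le N$ or if $\Delta=O(\Gamma\sqrt N)$. The second condition holds for grids and for all graphs with $\Delta\le\sqrt N$. It also holds for vertex-transitive graphs, which contain two disjoint balls of equal size and radius $\lfloor(\Delta-1)/2\rfloor$.

In these cases, at constant accuracy and for $d$ as in Proposition 5, the optimal number of rounds is therefore

$$\Delta+\Gamma\sqrt\kappa,$$

up to powers of $\ln(dN\kappa)$ and an arbitrarily small power of $\min\{N,\kappa\}$.

## VI. Conclusions and future works

When costs are placed at random, curvature can be gathered locally and the whole network needs to be consulted only rarely. If balls around some agent grow at least quadratically until they cover the graph, the delays caused by distance and by conditioning essentially add. On the ring, the network factor in front of $\sqrt\kappa$ drops from $N$ to about $\sqrt N$, and no further.

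These are complexity results. The overhead in (8) is large, and we make no claim about practical speed. It remains open whether the factor $M^{1/(2k)}$ can be removed, and whether the term $\Delta\sqrt{\kappa/N}$ is needed on graphs with a dense core and a long thin tail. The lower bound concerns shuffled lists, and we have not proved it for i.i.d. costs. Finally, Algorithm 1 needs a fixed tree and synchronous rounds, so it does not cover the asynchronous, time-varying networks envisaged in [1].

## Appendix

### A. Proof of Proposition 3

We use two standard facts. If $h$ is convex with $A$-Lipschitz gradient, then

$$\|\nabla h(x)-\nabla h(y)\|^2\le2A\,[h(y)-h(x)-\langle\nabla h(x),y-x\rangle].$$

If also $h\ge0$, then $\|\nabla h\|^2\le2Ah$, so $\sqrt h$ is $\sqrt{A/2}$-Lipschitz.

**Lemma 6 (sampled step).** Let $P$ have the form (4) with $n$ local functions and modulus $\nu\ge20A/s$, where $1\le s\le n$. Fix $y$, and let the marks in (5) be independent Bernoulli$(s/n)$ variables. The minimizer $\hat x$ of $\widehat P$ satisfies

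$$\mathbb E[P(\hat x)-\min P]\le\tfrac19[P(y)-\min P].$$

The same bound holds if $s=1$ and all marks are zero.

*Proof.* Put $\rho=A/(s\nu)\le1/20$ and $\gamma=2\rho+\rho^2\le1/9$. Let

$$D_i^*(x)=h_i(y)-h_i(x)-\langle\nabla h_i(x),y-x\rangle\ge0.$$

Fix $i$. Let $x^0$ and $x^1$ minimize $\widehat P$ with $\xi_i$ set to 0 and to 1. The first of these functions has gradient $-\nabla D_i(x^1)/s$ at $x^1$. Strong convexity gives $\|x^0-x^1\|\le\|\nabla D_i(x^1)\|/(s\nu)$. Therefore

$$D_i(x^0)-D_i(x^1)\le\frac{1+\rho/2}{s\nu}\|\nabla D_i(x^1)\|^2\le\gamma D_i^*(x^1).$$

Since $x^1$ is independent of $\xi_i$,

$$\mathbb E D_i(\hat x)\le\mathbb E\big[(D_i+\gamma D_i^*)(x^1)\big]=\frac ns\,\mathbb E\big[\xi_i(D_i+\gamma D_i^*)(\hat x)\big].$$

The function $P$ is (5) with its last term replaced by $\frac1n\sum_iD_i$. Averaging over $i$ gives

$$\mathbb E[P(\hat x)-\widehat P(\hat x)]\le\gamma\,\mathbb E\Big[\frac1s\sum_i\xi_iD_i^*(\hat x)\Big]\le\gamma\,\mathbb E[P(y)-\widehat P(\hat x)].$$

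The last step uses $\widehat P(y)=P(y)$ and $\nabla\widehat P(\hat x)=0$. Finally, $\mathbb E\widehat P(\hat x)\le\mathbb E\widehat P(x_P)=\min P$. Hence $\mathbb EP(\hat x)\le\gamma P(y)+(1-\gamma)\min P$.

If $s=1$ and all marks vanish, then $\widehat P\le P$ and

$$P(\hat x)-\widehat P(\hat x)\le\tfrac A2\|\hat x-y\|^2=\rho\,[P(y)-\widehat P(\hat x)].$$

The conclusion follows in the same way. ∎

**Lemma 7 (acceleration).** Suppose that line 11 always uses $\mathrm{rd}(x_P)$ in place of $\mathrm{rd}(y_J)$. Then the final $x$ satisfies

$$\|x-x_F\|\le\sqrt2\,\alpha^{-1}e^{-J}\|y-x_F\|.$$

*Proof.* Measure all points from $x_F$, and put

$$\Phi(z)=\sigma^{-1}\min_w\Big[F(w)-\min F+\frac\sigma2\|w-z\|^2\Big].$$

This scaled Moreau envelope is $\alpha^2$-strongly convex and has minimum $\Phi(0)=0$. Its gradient $\nabla\Phi(z)=z-x_P$ is 1-Lipschitz. Let $W=\Phi(x)+\frac{\alpha^2}2\|v\|^2$.

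First suppose that $g=\nabla\Phi(z)$ in line 12. The point $w=(1-\alpha)v+\alpha z$ satisfies $\alpha w=z-(1-\alpha)x$. Using $\Phi(z-g)\le\Phi(z)-\|g\|^2/2$, we get

$$W^+\le\Phi(z)-\langle g,z-(1-\alpha)x\rangle+\frac{\alpha^2}2\|w\|^2.$$

By convexity at $x$ and strong convexity at 0, the first two terms sum to at most $(1-\alpha)\Phi(x)-\frac{\alpha^3}2\|z\|^2$. Also $\|w\|^2\le(1-\alpha)\|v\|^2+\alpha\|z\|^2$. Thus $W^+\le(1-\alpha)W$.

An error $e$ in $g$ changes $\sqrt{W^+}$ by at most $\|e\|$. By (6) and $\|\nabla\Phi(z)\|\le\|z\|\le\sqrt{2W}/\alpha$,

$$\|e\|\le\frac{\alpha^2}6\|\nabla\Phi(z)\|\le\frac\alpha4\sqrt W.$$

Each iteration therefore multiplies $\sqrt W$ by at most $1-\alpha/4$. Initially $W\le\|y\|^2$, and always $\|x\|\le\sqrt{2W}/\alpha$. The claim follows from $Q\ge4J/\alpha$. ∎

**Lemma 8 (reuse of a placement).** Let $\mathcal A(w,\pi,c)$ be a routine with input $w$, random placement $\pi$ and independent coins $c$. Let $\mathcal I(w,c)$ be an ideal answer that does not depend on $\pi$. Suppose that $\mathbb P(\mathcal A\ne\mathcal I)\le\beta$ for each fixed $w$.

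Make $n$ calls with the same $\pi$ and fresh coins, each input being a function of the earlier outputs. With probability at least $1-n\beta$, all outputs equal those of the run that uses $\mathcal I$.

*Proof.* The $t$-th input of the ideal run is independent of $\pi$ and of the $t$-th coins. On that input, $\mathcal A$ and $\mathcal I$ differ with probability at most $\beta$. If they differ on none of the $n$ ideal inputs, the two runs coincide by induction. ∎

**Lemma 9 (correctness).** Fix a task at level $j$, and place its local functions uniformly at random on $S_j$. With probability at least $1-\beta$, Algorithm 1 returns exactly $\mathrm{rd}_{F,y,\zeta}(x_F)$.

*Proof.* We use induction on $j$. Label the functions $1,\dots,n_j$, and let $\pi$ map labels to agents. First fix $z$ and consider one execution of lines 6–11. Assume $m\ge6J$ for now.

*Step 1: the marks form an independent sample.* Let $\omega$ be the list of strings and $\tau$ their bijection onto $S_j$. Put $\chi=\tau^{-1}\circ\pi$. Since $\pi$ is uniform and independent of $(\omega,\tau)$, so is $\chi$. Label $\ell$ receives the string $\omega_{\chi(\ell)}$. Hence the marks, *indexed by labels*, are independent Bernoulli$(s/n_j)$ variables.

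If there is no overflow, the law of $\tau$ given $\omega$ is invariant under permutations of $S_{j-1}$. Condition on $\omega$, on $\chi$ and on the set $\pi^{-1}(S_{j-1})$. The labels in this set are then still placed uniformly on $S_{j-1}$.

*Step 2: the inner run is ideal.* Define an ideal inner run by letting $y_t$ be the rounded exact minimizer of (5), formed with all marks. Use the mesh and offset of the corresponding call in line 10. This run depends only on the label-indexed marks and the offsets.

Under the conditioning of Step 1, and without overflow, the induction hypothesis and Lemma 8 apply. The actual and ideal inner runs then differ with probability at most $\beta/(2Q)$.

The number of nonzero strings is binomial with mean at most $Js=m/6$. The probability of an overflow is therefore at most $(e/6)^m\le2^{-J}$.

*Step 3: the ideal inner run converges.* We now drop the conditioning. Put $G=P-\min P$. The rounding in step $t$ moves the minimizer by at most $\|\nabla P(y_{t-1})\|/(6(A+\nu))$. It thus changes $\sqrt G$ by at most $\sqrt{G(y_{t-1})}/6$.

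The $t$-th marks are independent of the ideal $y_{t-1}$. Lemma 6 and Minkowski's inequality give

$$\mathbb E\,G(y_t)\le\big(\tfrac13+\tfrac16\big)^2\,\mathbb E\,G(y_{t-1}).$$

Consequently,

$$\mathbb E\|y_J-x_P\|\le\sqrt K\,2^{-J}\|z-x_P\|.$$

If $m<6J$, this bound follows directly from the last part of Lemma 6, with no marks or recursive calls. That case includes the base $j=1$.

Since $\sigma\le20A$, we have $\alpha^{-2}\le20K$. Apply (7) to $P$ with tolerance $\alpha^2/6$. For fixed $z$, line 11 uses $\mathrm{rd}(x_P)$ except with probability at most

$$\frac\beta{2Q}+2^{-J}+120\,dK^{5/2}2^{-J}.$$

*Step 4: the outer run.* The point $\mathrm{rd}(x_P)$ does not depend on the placement. Apply Lemma 8 to the $Q$ outer iterations, then Lemma 7 to the ideal outer run, and then (7) to line 13. Since $Q\le19J\sqrt K$, the total failure probability is at most

$$\frac\beta2+121\,Q\,dK^{5/2}2^{-J}+\frac{7dK^{3/2}2^{-J}}\zeta\ \le\ \frac\beta2+\frac{2400\,dK^3J2^{-J}}\zeta.$$

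This is at most $\beta$, because $J2^{-J}\le2^{-J/2}\le(\zeta\beta/(2dK))^{15}$. ∎

*Proof of Proposition 3.* By Lemmas 8 and 9, all $E_\varepsilon$ top-level calls return a rounding of $x^*$ with probability at least $1-\beta$. By (6), each of them halves the error. This proves the accuracy claim.

It remains to count rounds. The task in line 10 has condition parameter

$$1+6JA/\nu\le1+m/20\le m.$$

Thus $K\le n_j$ at every level $j\le k$ that is called. The value of $J$ in a recursive call is $O(J+\ln N)$ in terms of its parent's $J$. Hence $J\le C_k\Lambda$ throughout, where $C_k$ may change from line to line.

Let $T_j$ be the duration of a call at level $j$, with $T_j=0$ if that level is not called. We have $T_j\le QJ(2r_j+T_{j-1})$ and $\alpha^{-2}\le1+120JK/n_{j-1}$. Therefore

$$T_j\le C_k\Lambda^{5/2}\sqrt{1+K/n_{j-1}}\,(r_j+T_{j-1}). \tag{10}$$

For $j\le k$, use (3) and $1\le n_j/n_{j-1}\le2M^{1/k}$ to obtain

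$$\frac{T_j}{\sqrt{n_j}}\le C_k\Lambda^{5/2}\left(\Gamma M^{1/(2k)}+\frac{T_{j-1}}{\sqrt{n_{j-1}}}\right).$$

It follows that $T_k\le C_k\Lambda^{5k/2}\,\Gamma M^{1/(2k)}\sqrt M$.

At the top level, $K=1+\kappa$ and $1+K/M\le3\kappa/M\le6+12\kappa/N$. Substituting in (10), multiplying by $E_\varepsilon$ and adding the final broadcast gives (8).

Every local function is a multiple of $f_i-\frac\mu2\|\cdot\|^2$ plus a stored affine term. A sweep therefore costs each agent one gradient. The schedule and the marks depend only on public parameters and the seed, so no other messages are needed. ∎

### B. Proof of Proposition 5

We construct random costs whose joint law is invariant under permutations of the agents. If the success probability under such a law is below $2/3$, the same is true for some fixed list under Assumption 2. The notation introduced below is local to this proof.

*Step 1: $T\ge\Delta$.* Let $f_i(x)=\frac12\|x-b_ie\|^2$, where $e$ is a fixed unit vector and

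$$b_i=\theta+\tau(\gamma_i-\bar\gamma).$$

Here $\theta$ is a random sign, and the $\gamma_i$ are independent standard Gaussians with average $\bar\gamma$. Then $x^*=\theta e$.

If $T<\Delta$, the output of some agent depends on at most $N-1$ of the $b_i$. Given $\theta$, these form a nondegenerate Gaussian vector. The total variation distance between its two possible laws tends to zero as $\tau\to\infty$. Accuracy $1/3$ identifies $\theta$, so the success probability is below $2/3$ for large $\tau$.

*Step 2: parameters.* Let $c_1\le1/8$ be the absolute constant fixed in Step 4, and put $b=\lceil\log_2(20N\kappa)\rceil$. Let $R$ be the largest power of two such that

$$b^2R\le\sqrt{c_1\kappa/128}.$$

If there is no such $R\ge4$, then $\sqrt\kappa=O(b^2)$, and (9) follows from $T\ge\Delta\ge\Gamma$. Otherwise write $R=2^{h+2}$. It suffices to prove $T\ge\Gamma R/8$.

By (2), each agent $v$ has a ball $B_v$, of radius $r_v$, with $|B_v|\le N/2$ and $r_v+1\ge\Gamma\sqrt{|B_v|}$. Let $j_v\ge0$ be the least integer with $4^{j_v}\ge|B_v|$. Then

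$$r_v+1\ge\Gamma\,2^{j_v}/2. \tag{11}$$

If some $j_v>h$, then $T\ge\Delta\ge r_v+1\ge\Gamma R/4$. We may therefore assume that all $j_v\le h$.

*Step 3: a chain that is slow to traverse.* Form groups of *links*, numbered $t=1,\dots,R$. For each $j\in\{0,\dots,h\}$ such that $2^j$ divides $t$, group $t$ contains $b$ links of level $j$.

Number all links $l=1,\dots,m$ in group order, and give a link of level $j$ the weight $a_l=2^j$. The two halves of the chain have the same composition, and

$$m\le S:=\sum_la_l=b(h+1)R\le\sqrt{c_1\kappa/128}. \tag{12}$$

Independently for each link of level $j$, choose a uniformly random set of

$$N_j=\max\{1,\lfloor N/(2\cdot4^j)\rfloor\}$$

agents, called its *holders*. Note that $N_j/N\ge4^{-j}/4$.

A link of level $j_v$ has a holder in $B_v$ with probability at most $|B_v|N_{j_v}/N\le1/2$. Except with probability $NR2^{-b}\le1/20$, the following therefore holds.

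> (∗) For every $v$, every group whose index is divisible by $2^{j_v}$ contains a link with no holder in $B_v$.

A *route through link $l$* is a sequence $v_1,\dots,v_l$ in which $v_p$ holds link $p$. Its length is the sum of the consecutive graph distances. We claim that, under (∗), every route through link $m/2$ has length at least $\Gamma R/8$.

Suppose the route is at agent $v$, on a link of group $t\le R/4$. Let $t'$ be the first multiple of $2^{j_v}$ larger than $t$. Then $t'\le R/2$. By (∗) and (11), the route travels at least $\Gamma(t'-t)/2$ to reach some link of group $t'$. Start from the first link and repeat until the group index exceeds $R/4$. Summing the distances proves the claim.

*Step 4: the costs.* Let $e_0,\dots,e_m$ be a uniformly random orthonormal system in $\mathbb R^d$, independent of the holders. With $a_0=a_{m+1}=0$, put

$$w_l=a_l+a_{l+1},\qquad u_l(x)=\frac{\langle e_l,x\rangle}{\sqrt{w_l}},\qquad U=\frac1{2\sqrt S},\qquad\delta=\frac U{16m}.$$

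Then $w_l\ge1$ and $\sum_lw_l=2S$.

Choose an even $C^\infty$ function $\psi$ that vanishes on $[-\delta,\delta]$, with $0\le\psi''\le1$ everywhere and $\psi''=1$ outside $[-2\delta,2\delta]$. Thus $|\psi'(t)|\ge|t|-2\delta$. Define

$$g_i=\frac{c_1}2\sum_{l\text{ held by }i}a_l\,\psi(u_l-u_{l-1}).$$

Since $\sum_la_l(u_l-u_{l-1})^2\le2\sum_lw_lu_l^2\le2\|x\|^2$, we have $0\preceq\nabla^2g_i\preceq c_1I$. Both $g_i$ and $\nabla g_i$ vanish at 0.

Fix a smooth radial cutoff $\chi$ that equals 1 for $\|x\|\le2$ and 0 for $\|x\|\ge3$. A small absolute constant $c_1$ ensures $\|\nabla^2(\chi g_i)\|\le1/8$ everywhere.

Let $\Psi(x)=\phi(\|x\|)$, where $\phi$ is smooth, vanishes on $[0,1]$, and has $0\le\phi''\le1/2$, with $\phi''=1/2$ on $[3/2,\infty)$. Then $0\preceq\nabla^2\Psi\preceq I/2$, and $\nabla^2\Psi\succeq I/8$ for $\|x\|\ge2$. As $\kappa\ge4$ here, the costs

$$f_i=\chi g_i+\Psi+\frac\mu2\|x\|^2-2S\mu U\,u_0$$

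satisfy Assumption 1.

*Step 5: the minimizer is spread along the chain.* On the unit ball, $\bar f$ equals

$$\frac\mu2\|x\|^2+\sum_lk_l\,\psi(u_l-u_{l-1})-2S\mu U\,u_0,\qquad\text{with } k_l\ge\frac{c_1}{8a_l}. \tag{13}$$

The minimizer of (13) over $\mathbb R^d$ lies in the span of the $e_l$. It has all $u_l\ge0$, since replacing each $u_l$ by $|u_l|$ does not increase (13).

Sum the stationarity equations, first over all indices and then over the indices $p\ge l$. This gives

$$\sum_lw_lu_l=2SU,\qquad k_l\,|\psi'(u_l-u_{l-1})|=\mu\sum_{p\ge l}w_pu_p\le2S\mu U.$$

By (12),

$$\sum_l|u_l-u_{l-1}|\le2m\delta+16S^2\mu U/c_1\le U/4.$$

The weighted mean of the $u_l$ is $U$, so every $u_l$ lies in $[3U/4,5U/4]$. This minimizer has squared norm at most $25/32<1$, and hence it is $x^*$.

Finally, $\sum_{l\ge m/2}w_l\ge S$. The projection of $x^*$ onto $\mathrm{span}\{e_l:l\ge m/2\}$ therefore has norm at least $3/8$.

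*Step 6: information follows routes.* Fix holders satisfying (∗), and suppose $T<\Gamma R/8$. Let $L(i,t)$ be the largest $l$ for which some route through link $l$, continued to agent $i$, has length at most $t$. Put $L(i,t)=0$ if there is none. Then:

- Agent $i$ does not hold link $L(i,t)+1$, since otherwise the route could be extended at no cost.
- We have $L(i,t+1)\ge L(i',t)$ whenever $i'$ is $i$ or a neighbor of $i$.
- We have $L(i,T)<m/2$, by Step 3.

Consider a simulated run in which the queries of agent $i$ after $t$ rounds are answered with all links beyond $L(i,t)$ deleted. By the second property and induction, the agent's view then depends only on the holders, the coins and $e_0,\dots,e_{L(i,t)}$.

Given these, each later $e_l$ is uniform on the unit sphere of a subspace of dimension at least $d-m$. For a query or output $x$ with $\|x\|\le3$, concentration on the sphere gives

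$$\mathbb P\big(|\langle e_l,x\rangle|\ge\delta/2\big)\le2e^{-(d-m)\delta^2/72},\qquad l>L(i,t).$$

There are at most $N(T+1)(q+1)m$ such events. Moreover, $m\le\sqrt\kappa$, $T\le\sqrt{N\kappa}$ and $\delta^{-2}\le1024\,\kappa^{3/2}$. For $C$ large, none of the events occurs, with probability at least $9/10$.

In that case the simulated answers are the true ones. Indeed, for $\|x\|>3$ the cutoff removes all links. For $\|x\|\le3$, the agent does not hold link $L(i,t)+1$, and every later link vanishes near $x$. The real and simulated runs therefore coincide.

An output of norm at most 3 then has a projection of norm at most $\sqrt m\,\delta/2\le1/64$ onto $\mathrm{span}\{e_l:l\ge m/2\}$. By Step 5, its error is at least $3/8-1/64>\|x^*\|/3$. An output of norm above 3 has error above 2.

The success probability is thus at most $1/20+1/10<2/3$. This contradiction proves $T\ge\Gamma R/8$, and hence (9). ∎

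## References

[1] F. Zanella, D. Varagnolo, A. Cenedese, G. Pillonetto, and L. Schenato, "Newton-Raphson consensus for distributed convex optimization," in *CDC-ECC*, 2011.

[2] D. Varagnolo, F. Zanella, A. Cenedese, G. Pillonetto, and L. Schenato, "Newton-Raphson consensus for distributed convex optimization," *IEEE TAC*, vol. 61, 2016.

[3] N. Bof, R. Carli, G. Notarstefano, L. Schenato, and D. Varagnolo, "Newton-Raphson consensus under asynchronous and lossy communications for peer-to-peer networks," arXiv:1707.09178, 2017.

[4] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," in *ICML*, 2017.

[5] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *NeurIPS*, 2015.

[6] D. Yarmoshik and M. Klimenko, "A communication complexity lower bound for nonuniformly convex consensus optimization," arXiv:2606.12675, 2026.

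[7] A. Agafonov et al., "Decentralized inexact cubic Newton method with consensus procedure," arXiv:2605.21169, 2026.

[8] Y. Tian, G. Scutari, T. Cao, and A. Gasnikov, "Acceleration in distributed optimization under similarity," in *AISTATS*, 2022.

[9] A. Daneshmand, G. Scutari, P. Dvurechensky, and A. Gasnikov, "Newton method over networks is fast up to the statistical precision," in *ICML*, 2021.

[10] J. D. Lee, Q. Lin, T. Ma, and T. Yang, "Distributed stochastic variance reduced gradient methods by sampling extra data with replacement," *JMLR*, vol. 18, 2017.

[11] O. Shamir, "Without-replacement sampling for stochastic gradient methods," in *NeurIPS*, 2016.

[12] T. Vogels, H. Hendrikx, and M. Jaggi, "Beyond spectral gap: The role of the topology in decentralized learning," in *NeurIPS*, 2022.

[13] A. Tyurin and P. Richtárik, "On the optimal time complexities in decentralized stochastic asynchronous optimization," in *NeurIPS*, 2024.

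[14] O. Shamir, N. Srebro, and T. Zhang, "Communication-efficient distributed optimization using an approximate Newton-type method," in *ICML*, 2014.

[15] O. Bousquet and A. Elisseeff, "Stability and generalization," *JMLR*, vol. 2, 2002.

[16] J. Wang, W. Wang, and N. Srebro, "Memory and communication efficient distributed stochastic optimization with minibatch-prox," in *COLT*, 2017.

[17] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[18] H. Lin, J. Mairal, and Z. Harchaoui, "A universal catalyst for first-order optimization," in *NeurIPS*, 2015.

[19] D. A. Spielman and S.-H. Teng, "Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems," *SIAM J. Matrix Anal. Appl.*, vol. 35, 2014.

[20] M. Saks and S. Zhou, "$\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$," *J. Comput. Syst. Sci.*, vol. 58, 1999.

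[21] Y. Jin, I. Karmarkar, A. Sidford, and J. Wang, "Reusing samples in variance reduction," preprint, 2025.

[22] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *NeurIPS*, 2016.

[23] "Optimal oracle complexity of superfast convex methods," arXiv:2612.25554, 2026.
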